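\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\osc}{\mathrm{osc}}

\title{Small Groups Suffice for Pufferfish Privacy in Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contact network or a sensor grid, every record may be correlated with every other record. The Wasserstein Mechanism of Song, Wang and Chaudhuri provides Pufferfish privacy for such data. Its noise is set by a worst-case transport distance, and on a connected network the general bound on this distance is the size of the whole database.

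We show that in Bayesian and Markov networks of degree $\Delta$, the worst case is controlled by the average case. Suppose that changing one record changes at most $C$ records in expectation, whichever other records are held fixed. Then there is a coupling under which it changes at most $2^{O(C^2\log^2\Delta)}$ records \emph{with probability one}. This bound does not depend on the number of records, their domain, or the smallest probability in the model, and exponential dependence on $C$ is necessary. Consequently, at bounded degree, group differential privacy for groups of constant size implies Pufferfish privacy with no loss exactly when $C$ is bounded. For Ising models we prove a polynomial bound that is uniform in the degree and holds up to the tree uniqueness threshold.
\end{abstract}

\section{Introduction}

Health, location and usage records are often collected from people or devices that affect one another. Differential privacy~\cite{DMNS} hides the direct contribution of one record, but an adversary may still infer that record from its effect on the others. Pufferfish privacy~\cite{KM} rules out such inferences for adversaries whose beliefs lie in a class $\Theta$.

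Song, Wang and Chaudhuri~\cite{SWC} gave the first general Pufferfish mechanism. Their Wasserstein Mechanism couples the distributions of the query answer under two competing secrets, and scales its noise to the largest distance $W$ moved by any probability mass. They proved that $W$ is at most the sensitivity of the query to an entire correlated component. They also suggested that Pufferfish should do much better when correlation is weak on average. When releasing flu counts in a social network, for example, the noise should follow the ``average spread'' of the flu.

Does the Wasserstein Mechanism achieve this? There is good reason for doubt. The usual couplings follow a disagreement as it travels through the network. The disagreement typically dies out quickly, but with some tiny probability it reaches everyone, and a worst-case distance gives no discount for tiny probabilities. The second mechanism of~\cite{SWC}, the Markov Quilt Mechanism, avoids this issue by cutting the network around the protected record. It pays for the cut out of the privacy budget $\epsilon$, so the cut has to move outward as $\epsilon$ decreases.

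In this paper we show that in sparse networks the rare large disagreements can be removed altogether. Instead of sending a little mass a long way, a coupling can relay it through many short moves, provided that the databases along the route have enough probability to carry it. We prove that bounded average spread guarantees this everywhere, even around extremely unlikely databases. Our results are the following.

\begin{itemize}\itemsep=1pt
\item We prove that on any network of bounded degree, bounded average spread implies bounded worst-case spread (Theorem~\ref{thm:main}). Zero probabilities and arbitrarily rare values are allowed.

\item We deduce a characterization (Corollary~\ref{cor:equiv}). On such networks, the Wasserstein Mechanism adds $O(1/\epsilon)$ noise to all Lipschitz queries if and only if the average spread is bounded. The same condition decides whether privacy for groups of constant size implies Pufferfish privacy.

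\item We show that the degree bound cannot be dropped, and that the worst-case spread can be exponential in the average spread (Theorem~\ref{thm:lower}).

\item For Ising models with arbitrary signs and fields, we bound the worst-case spread by a polynomial in the inverse gap to the tree uniqueness threshold (Theorem~\ref{thm:threshold}). The threshold is sharp, and for large degree so is the order of the bound.
\end{itemize}

\subsection{Related Work}

Ghosh and Kleinberg~\cite{GK} show that $\epsilon$-differential privacy implies an $O(\epsilon)$ inferential guarantee under a Dobrushin-type condition, and find the worst mechanism for positively affiliated priors. Bai et al.~\cite{Bai} generalize Markov Quilts to influence curves, which convert differential privacy to Pufferfish privacy at an additive cost in the budget. Neither work bounds the parameter $W$. Ding~\cite{Ding} calibrates noise from an optimal transport plan for the query, and Pierquin et al.~\cite{PBTB} replace $W$ by smaller transport costs at the price of relaxing the guarantee or changing the noise. We keep the original mechanism and show that $W$ is already small. As in~\cite{YSN}, our adversaries may know any subset of the records.

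In the sampling literature, bounded average spread is called \emph{coupling independence}~\cite{Liu,CZ}. It is known for many models~\cite{CF,CFGZZ}, and has been used to obtain counting algorithms~\cite{CFGZZ} and zero-free regions~\cite{SS}. Couplings that are bounded with probability one are known for certain negatively dependent distributions, through the stochastic covering property~\cite{PP}. To our knowledge, they have not been derived from coupling independence before.

Our proofs borrow several ideas. Lemma~\ref{lem:decay} adapts an argument of Chen et al.~\cite{CFGZZ}. Contraction across the boundary of a block goes back to Dobrushin and Shlosman~\cite{DS}, and revealing coordinates in random order is a standard localization scheme~\cite{CE}. The link between bounded transport, bounded flows and boundary estimates appears in Euclidean space in~\cite{Lac,ST}. For Ising models we use the Poisson equation of Glauber dynamics as in~\cite{RR}, a Gaussian decomposition as in~\cite{BD,CE}, a flow in the style of Kim and Milman~\cite{KiM}, and Weitz's recursion~\cite{Weitz}. The exponent $\Delta/(\Delta-2)$ in that calculation also arises in the mixing analysis of~\cite{CCYZ}.

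\section{The Setting}

A database is a vector $X=(X_1,\dots,X_n)$ with entries in a finite set $\calX$. We keep two applications in mind.

\mypara{Example 1: Flu in a Contact Network.} Record $X_i\in\{\pm1\}$ says whether person $i$ has the flu. Each person has at most $\Delta$ contacts, whose statuses are correlated with their own. The network is connected, and individual risks may be very unequal or very small. We wish to publish the number of cases.

\mypara{Example 2: A Sensor Grid.} Record $X_i\in\{\pm1\}$ says whether cell $i$ of a grid is occupied, and adjacent cells tend to agree. We wish to publish a noisy occupancy map while hiding the state of each cell.

\subsection{The Privacy Framework}

A \emph{conditional} of a distribution $\theta$ is a distribution $\mu=\theta(\cdot\mid X_U=x_U)$, where $U\subseteq\{1,\dots,n\}$ may be empty and $\theta(X_U=x_U)>0$. It is the belief of an adversary who knows the records in $U$. A value $a$ is \emph{feasible} at $i$ if $\mu(X_i=a)>0$, and we then write $\mu^{i\gets a}$ for $\mu(\cdot\mid X_i=a)$.

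\begin{definition}[Pufferfish Privacy]
A mechanism $M$ is $\epsilon$-Pufferfish private for $\Theta$ if
\[ \Pr_{X\sim\mu^{i\gets a}}(M(X)\in E)\le e^{\epsilon}\Pr_{X\sim\mu^{i\gets b}}(M(X)\in E) \]
for every conditional $\mu$ of every $\theta\in\Theta$, every $i$, all feasible $a,b$, and every event $E$.
\end{definition}

This is the instantiation of~\cite[Section 4.1]{SWC}, with $\Theta$ enlarged to contain its conditionals. Let $d(x,y)$ be the number of records in which $x$ and $y$ differ.

\begin{definition}[Group Privacy]
A mechanism $M$ is $(k,\epsilon)$-group private if $\Pr(M(x)\in E)\le e^\epsilon\Pr(M(y)\in E)$ for all events $E$ and all $x,y\in\calX^n$ with $d(x,y)\le k$.
\end{definition}

\subsection{Two Measures of Spread}

For distributions $P,P'$ on $\calX^n$, let $W_1(P,P')$ be the minimum of $\E\, d(X,Y)$ over couplings $(X,Y)$ of $P$ and $P'$. Let $W_\infty(P,P')$ be the least $r$ such that some coupling has $d(X,Y)\le r$ with probability one.

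\begin{definition}[Spread]
The average spread and the worst-case spread of $\theta$ are
\[ C(\theta)=\max W_1(\mu^{i\gets a},\mu^{i\gets b}),\qquad K(\theta)=\max W_\infty(\mu^{i\gets a},\mu^{i\gets b}). \]
Both maxima range over conditionals $\mu$ of $\theta$, records $i$, and feasible values $a,b$. For a class, $C(\Theta)$ and $K(\Theta)$ are the suprema over $\theta\in\Theta$.
\end{definition}

Independent random records have $C=K=1$, while $n$ copies of one random bit have $C=K=n$.

\subsection{Additional Notation}

We write $\mu_T$ for the law of $X_T$ under $\mu$, $\TV$ for total variation distance, $\Lap(\sigma)$ for Laplace noise of scale $\sigma$, and $H_s=\sum_{t=1}^s1/t$. A scalar query $F$ is $1$-Lipschitz if $|F(x)-F(y)|\le d(x,y)$. For $A\subseteq\calX^n$, the set $A^r$ consists of the databases within distance $r$ of $A$.

We use two classical facts about finite metric spaces. By Kantorovich duality, $W_1(P,P')$ is the maximum of $\E_PF-\E_{P'}F$ over $1$-Lipschitz $F$. By Strassen's theorem~\cite{Str},
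\begin{equation}\label{eq:strassen}
W_\infty(P,P')\le r\quad\Longleftrightarrow\quad P(A)\le P'(A^r)\ \text{ for all }A.
\end{equation}

\section{A General Mechanism}

We first explain why the worst-case spread matters. It is exactly the group size at which group privacy begins to imply Pufferfish privacy. Proofs of all theorems are in the Appendix.

\begin{theorem}[Group Size]\label{thm:group}
For any class $\Theta$ and any integer $k\ge1$, the following are equivalent.
\begin{enumerate}\itemsep=0pt
\item $K(\Theta)\le k$.
\item For every $\epsilon>0$, every $(k,\epsilon)$-group private mechanism is $\epsilon$-Pufferfish private for $\Theta$.
\end{enumerate}
\end{theorem}

Any upper bound on $K(\Theta)$ therefore yields an $\epsilon$-Pufferfish mechanism that solves no transport problem. This is Algorithm~\ref{alg:group}. For a $1$-Lipschitz query one may take $\sigma=k$.

\begin{algorithm}
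\caption{Group Mechanism (database $x$, query $F$, integer $k\ge K(\Theta)$, privacy parameter $\epsilon$)}
\label{alg:group}
\begin{algorithmic}
\STATE Choose $\sigma\ge\max\{\|F(y)-F(y')\|_1: d(y,y')\le k\}$.
\STATE \textbf{return} $F(x)$ with independent $\Lap(\sigma/\epsilon)$ noise added to each coordinate.
\end{algorithmic}
\end{algorithm}

\mypara{Relation to the Wasserstein Mechanism.} For a scalar query $F$, the mechanism of~\cite{SWC} adds $\Lap(W(F)/\epsilon)$. Here $W(F)$ is the largest $\infty$-Wasserstein distance on the real line between the laws of $F(X)$ under $\mu^{i\gets a}$ and $\mu^{i\gets b}$. This distance is at least the difference of the means, and a coupling of databases induces a coupling of answers. Hence
\begin{equation}\label{eq:sandwich}
C(\Theta)\ \le\ \sup_{F\ 1\text{-Lipschitz}}W(F)\ \le\ K(\Theta).
\end{equation}

\mypara{Composition.} The coupling behind Theorem~\ref{thm:group} does not depend on the mechanism. It transfers $(\epsilon,\delta)$ and R\'enyi guarantees for groups of size $K$ with unchanged parameters as well. An adaptive sequence of releases can thus be analyzed with the usual composition theorems and converted once at the end.

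For instance, suppose we publish a $0/1$ occupancy map with independent $N(0,\sigma^2)$ noise in each cell. Maps that differ in $K$ cells are at Euclidean distance $\sqrt K$, so the R\'enyi divergence of order $\lambda$ between two secrets is at most $\lambda K/(2\sigma^2)$. Scaling up a single-record guarantee would give $K^2$ in place of $K$.

\section{A Bound for Bayesian Networks}

\subsection{The Setting}

Let $G$ be an undirected graph on $\{1,\dots,n\}$. A distribution is \emph{Markov on $G$} if $X_U$ and $X_V$ are independent given $X_T$ whenever $T$ separates $U$ from $V$ in $G$. Its conditionals are then Markov on $G$ too. Every Bayesian network is Markov on its moral graph, which joins each node to its parents and joins parents of a common child~\cite{Lau}. By the degree of a Bayesian network we mean the maximum degree of this graph.

\subsection{The Main Result}

\begin{theorem}[Average Spread Bounds Worst-Case Spread]\label{thm:main}
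Let $\theta$ be Markov on a graph of maximum degree at most $\Delta$, where $\Delta\ge2$. If $C(\theta)\le C$ with $C\ge1$, then
\[ K(\theta)\le 2^{\,5(\lceil4C\rceil\log_2\Delta)^2}. \]
\end{theorem}

Together with Theorem~\ref{thm:group} and~\eqref{eq:sandwich}, this gives a characterization.

\begin{corollary}\label{cor:equiv}
For any family of Bayesian or Markov networks of bounded degree, the following are equivalent, with constants uniform over the family.
\begin{enumerate}\itemsep=0pt
\item The average spread is bounded.
\item The worst-case spread is bounded.
\item The Wasserstein Mechanism adds noise of scale $O(1/\epsilon)$ to every $1$-Lipschitz query.
\item There is a $k$ such that, for all $\epsilon$, $(k,\epsilon)$-group privacy implies $\epsilon$-Pufferfish privacy.
\end{enumerate}
\end{corollary}

Known results on coupling independence can now be used directly. For example, the first condition holds for the hard-core model below its uniqueness threshold~\cite{CF}, and for uniform proper colorings with at least $11\Delta/6$ colors~\cite{CFGZZ}.

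\subsection{Contracting Quilts}

The proof is built on the Markov Quilts of~\cite{SWC}. A \emph{quilt} for $i$ is a partition $(N,Q,R)$ of the nodes such that $i\in N$ and $Q$ separates $N$ from $R$. The Markov Quilt Mechanism uses one quilt and charges the remaining influence of $X_i$ on $X_Q$ to the privacy budget. We instead pass this influence on to the quilts of the nodes in $Q$, and repeat. The next definition makes the recursion converge.

\begin{definition}[Contracting Quilt]\label{def:contract}
A quilt $(N,Q,R)$ for $i$ is contracting if, for every conditional $\mu$ of $\theta$ and every value $a$ feasible at $i$,
\begin{align}
&\tfrac12\mu_Q(\sigma)\le\mu^{i\gets a}_Q(\sigma)\le2\mu_Q(\sigma)\quad\text{for all }\sigma\in\calX^Q,\label{eq:q1}\\
&H_{|Q|}\sum_{j\in Q}\TV(\mu^{i\gets a}_j,\mu_j)\le\tfrac1{16}.\label{eq:q2}
\end{align}
\end{definition}

Condition~\eqref{eq:q1} bounds the max-influence of~\cite{SWC} by a constant. Neither condition involves $\epsilon$.

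\begin{theorem}[Quilts Give Bounded Couplings]\label{thm:quilt}
Let $\theta$ be Markov on $G$. If every node has a contracting quilt with $|N|\le L$, then $K(\theta)\le30L$.
\end{theorem}

The key step shows that learning one record changes the probability of \emph{any} set of databases by at most a constant times the probability of the boundary of that set. The boundary may consist of very unlikely databases, so estimates for typical databases are of no use here. We get an estimate for each fixed database by revealing $X_Q$ in a random order. This costs only the factor $H_{|Q|}$, which for a sphere grows at most linearly in the radius, while the total influence on the sphere decays exponentially.

\begin{theorem}[Contracting Quilts Exist]\label{thm:exist}
Under the assumptions of Theorem~\ref{thm:main}, put $p=\lceil4C\rceil\log_2\Delta$. Then every node has a contracting quilt with $|N|\le2^{(4p+2)p}$.
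\end{theorem}

Since $p\ge4$, we have $30\le2^{p^2-2p}$, and Theorem~\ref{thm:main} follows from these two theorems. The general bound is large, and to some extent it has to be.

\begin{theorem}[Lower Bound]\label{thm:lower}
For all integers $\Delta\ge3$ and $D\ge1$, there is a Bayesian network on $n\ge(\Delta-1)^D$ bits with degree at most $\Delta$, average spread at most $D+2$, and worst-case spread $n$. The count of ones has $W(F)=n$.
\end{theorem}

The case $D=1$ shows that no bound on $K$ in terms of $C$ alone is possible.

\subsection{Case Study: Ising Models}

For our two examples a different argument gives much smaller bounds.

\mypara{The Setting.} Let $J$ be a symmetric matrix with zero diagonal, and let $h\in\mathbb R^n$. The Ising model on $\{\pm1\}^n$ is
\[ \mu_{J,h}(x)\propto\exp\left(\tfrac12x^\top Jx+h^\top x\right). \]
The matrix $J$ describes interactions and the field $h$ describes individual risks. We take $\Theta_J=\{\mu_{J,h}:h\in\mathbb R^n\}$, so the adversary's beliefs about individual risks are unrestricted.

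Let $\alpha\ge\max_i\sum_j|J_{ij}|$ and $\rho=\max_i\sum_j\tanh|J_{ij}|$. Let $\chi$ be a continuous function on $[0,1]$ such that $\sum_j|\Cov_\mu(X_i,X_j)|\le\chi(s)$ for all $i$, all $h$ and all conditionals $\mu$ of $\mu_{sJ,h}$.

\begin{theorem}[Ising Spread]\label{thm:ising}
We have $K(\Theta_J)\le1+\lceil8\alpha\Lambda\rceil$, where
\[ \Lambda=1+2\alpha\int_0^1\chi(1-u^2)\exp\Big(\alpha\int_0^{1-u^2}\chi(s)\,ds\Big)du. \]
If $\rho<1$, then also $K(\Theta_J)\le1+\lceil8\alpha/(1-\rho)\rceil$.
\end{theorem}

\mypara{Example 1: Flu in a Contact Network.} Here the theorem locates the exact interaction strength at which constant noise is lost.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix $\Delta\ge3$ and $\beta>0$, and put $g=1-(\Delta-1)\tanh\beta$. Let $K^*$ be the supremum of $K(\Theta_J)$ over all $n$ and all $J$ with $|J_{ij}|\le\beta$ and at most $\Delta$ nonzero entries per row. If $g\le0$, then $K^*=\infty$. If $g>0$, then
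\[ g^{-1}\ \le\ K^*\ \le\ c\,g^{-\frac32-\frac2{\Delta-2}} \]
for an absolute constant $c$. If moreover $(\Delta-1)g\ge2$, then $K^*\le1+\lceil32/g\rceil$. The lower bounds also hold for the parameter $W(F)$ of the count of cases.
\end{theorem}

\mypara{Example 2: A Sensor Grid.} When $J\ge0$, covariances in any field are nonnegative and at most their zero-field values~\cite{DSS}. By Griffiths' inequality, the latter increase with $J$. On $\mathbb Z^m$ with nearest-neighbor interaction $\beta$, their sum over $j$ is finite whenever $\beta$ is below the critical value $\beta_c(m)$~\cite{ABF}. We may take $\chi$ to be this constant. So for every $\beta<\beta_c(m)$, one group size works for all finite grids.

\subsection{Discussion}

The Markov Quilt Mechanism cannot match the rate $O(1/\epsilon)$. Consider the zero-field model on a deep $(\Delta-1)$-ary tree with interaction $\beta$ and $g>0$, and let $\tau=\tanh\beta$. The max-influence of the root on a node at depth $r$ is $\log\frac{1+\tau^r}{1-\tau^r}\ge2\tau^r$. A quilt with max-influence below $\epsilon$ must therefore put every node with $2\tau^r\ge\epsilon$ into $N$. Its noise scale is at least
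\[ |N|/\epsilon=\Omega(\epsilon^{-1-\gamma}),\qquad\gamma=\frac{\log(\Delta-1)}{\log(1/\tau)}, \]
and $\gamma$ tends to $1$ at the threshold. On the same instances, the Wasserstein Mechanism and Algorithm~\ref{alg:group} add noise of scale $O(1/\epsilon)$. This comparison is asymptotic in $\epsilon$, and we have not optimized constants.

\section{Conclusion}

We have shown that in sparse networks, a bound on how far a change spreads on average yields a coupling in which it never spreads far. This determines when the Wasserstein Mechanism adds constant noise on such networks. In those cases Pufferfish privacy follows from privacy for groups of constant size, even though all the records may be correlated.

Three questions remain. The optimal bound on $\log K$ lies between the orders $C\log\Delta$ and $(C\log\Delta)^2$. We do not know whether $K$ is polynomial in $C$ when all conditional probabilities are bounded below. Finally, we do not know whether $K^*=O(1/g)$ for Ising models of small degree.

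\begin{thebibliography}{99}\itemsep=0pt\small
\bibitem{ABF} M. Aizenman, D. Barsky and R. Fern\'andez. The phase transition in a general class of Ising-type models is sharp. \emph{J. Stat. Phys.}, 1987.
\bibitem{Bai} J. Bai, G. He, X. Gu, D. Kifer and K. Maeng. Composition for Pufferfish privacy. \emph{PVLDB}, 2026. arXiv:2602.02718.
\bibitem{BD} R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. \emph{Comm. Pure Appl. Math.}, 2024.
\bibitem{CCYZ} X. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing at the uniqueness threshold. \emph{STOC}, 2025.
\bibitem{CF} X. Chen and W. Feng. Rapid mixing via coupling independence for spin systems with unbounded degree. arXiv:2407.04672, 2024.
\bibitem{CFGZZ} X. Chen, W. Feng, H. Guo, X. Zhang and Z. Zou. Deterministic counting from coupling independence. \emph{FOCS}, 2025.
\bibitem{CZ} X. Chen and X. Zhang. A near-linear time sampler for the Ising model with external field. \emph{SODA}, 2023.
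\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
\bibitem{DSS} J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields}, 2023.
\bibitem{Ding} N. Ding. Kantorovich mechanism for Pufferfish privacy. \emph{AISTATS}, 2022.
\bibitem{DS} R. Dobrushin and S. Shlosman. Constructive criterion for the uniqueness of Gibbs field. In \emph{Statistical Physics and Dynamical Systems}, 1985.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{GK} A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. \emph{ITCS}, 2017.
\bibitem{KM} D. Kifer and A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. \emph{ACM TODS}, 2014.
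\bibitem{KiM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 2012.
\bibitem{Lac} M. Laczkovich. Uniformly spread discrete sets in $\mathbb R^d$. \emph{J. London Math. Soc.}, 1992.
\bibitem{Lau} S. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem{Liu} K. Liu. From coupling to spectral independence and blackbox comparison with the down-up walk. \emph{RANDOM}, 2021.
\bibitem{PP} R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.}, 2014.
\bibitem{PBTB} C. Pierquin, A. Bellet, M. Tommasi and M. Boussard. R\'enyi Pufferfish privacy: general additive noise mechanisms and privacy amplification by iteration. \emph{ICML}, 2024.
\bibitem{RR} G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \emph{Ann. Appl. Probab.}, 2019.
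\bibitem{SS} S. Shao and K. Shi. Coupling independence implies zero-freeness. arXiv:2610.12456, 2026.
\bibitem{ST} M. Sodin and B. Tsirelson. Uniformly spread measures and vector fields. \emph{J. Math. Sci.}, 2010.
\bibitem{SWC} S. Song, Y. Wang and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. \emph{SIGMOD}, 2017. arXiv:1603.03977.
\bibitem{Str} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 1965.
\bibitem{Weitz} D. Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.
\bibitem{YSN} B. Yang, I. Sato and H. Nakagawa. Bayesian differential privacy on correlated data. \emph{SIGMOD}, 2015.
\end{thebibliography}

\appendix

\section{Group Mechanism Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Fix $P=\mu^{i\gets a}$ and $P'=\mu^{i\gets b}$ with $a\ne b$. If $K(\Theta)\le k$, take a coupling with $d(X,Y)\le k$ and average the group privacy inequality over it. This gives the Pufferfish inequality. The same averaging works with an additive $\delta$. It also works for R\'enyi divergence of order $\lambda>1$, because $e^{(\lambda-1)D_\lambda}$ is jointly convex.

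For the converse, consider the metric $d_k=\lceil d/k\rceil$. Let $f$ be $1$-Lipschitz for $d_k$, shifted so that $f\le0$. The mechanism $f(x)+\Lap(1/\epsilon)$ is $(k,\epsilon)$-group private, and its output is nonnegative with probability $e^{\epsilon f(x)}/2$. Thus $\E_Pe^{\epsilon f}\le e^\epsilon\E_{P'}e^{\epsilon f}$ for all $\epsilon>0$. Comparing derivatives at $\epsilon=0$ gives $\E_Pf-\E_{P'}f\le1$. By Kantorovich duality, some coupling has $\E\,d_k(X,Y)\le1$. But $X_i\ne Y_i$, so $d_k(X,Y)\ge1$ always. Hence $d(X,Y)\le k$ with probability one.
\end{proof}

\section{Bayesian Network Proofs}

\subsection{From Quilts to Couplings}

In this subsection every node has a contracting quilt with $|N|\le L$. The \emph{boundary} of $A\subseteq\calX^n$ is $\partial A=A^L\cap(\calX^n\setminus A)^L$.

Let $(N,Q,R)$ be the quilt for $i$, and put $O=Q\cup R$ and $P=\mu^{i\gets a}$. Given $X_Q$, the law of $X_R$ is the same under $P$ and $\mu$. So~\eqref{eq:q1} extends to
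\begin{equation}\label{eq:outside}
\tfrac12\mu_O\le P_O\le2\mu_O.
\end{equation}

\begin{lemma}[Boundary Inequality]\label{lem:boundary}
For every $A\subseteq\calX^n$, every conditional $\mu$, every $i$ and every feasible $a$,
\[ |\mu^{i\gets a}(A)-\mu(A)|\le3\mu(\partial A). \]
\end{lemma}

\begin{proof}
Fix $A$. Let $\zeta\in[0,1]$ be the least nonnegative number such that
\begin{equation}\label{eq:slack}
|\nu^{j\gets c}(A)-\nu(A)|\le3\nu(\partial A)+\zeta
\end{equation}
for all conditionals $\nu$, all $j$ and all feasible $c$. We show that~\eqref{eq:slack} also holds with $\zeta/4$, which forces $\zeta=0$.

Fix $\mu,i,a$, and let $P,N,Q,O$ be as above. List $Q$ in some order $j_1,\dots,j_s$. For $x$ in the support of $\mu$, let $\nu^x_t$ be $\mu$ conditioned to agree with $x$ on $j_1,\dots,j_t$. By~\eqref{eq:q1}, $a$ remains feasible at $i$ under $\nu_t^x$. Define
\[ v_t=\E_{X\sim P}\,\nu_t^X(A). \]
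Then $v_0=\mu(A)$, and by the Markov property $v_s=\sum_zP_O(z)\,\mu(A\mid X_O=z)$. Neither depends on the order.

We first compare $v_s$ with $P(A)=\sum_zP_O(z)\,P(A\mid X_O=z)$. Each set $\{x:x_O=z\}$ has diameter at most $L$. If it lies inside $A$ or is disjoint from $A$, the two conditional probabilities agree. Otherwise it lies inside $\partial A$, and they differ by at most $1$. With~\eqref{eq:outside} this gives
\begin{equation}\label{eq:local}
|P(A)-v_s|\le2\mu(\partial A).
\end{equation}

We next compare consecutive terms. Writing $\nu=\nu^X_{t-1}$ and $j=j_t$, we have
\[ v_t-v_{t-1}=\E_{X\sim P}\sum_c\big(\nu^{i\gets a}_j(c)-\nu_j(c)\big)\big(\nu^{j\gets c}(A)-\nu(A)\big), \]
where $c$ ranges over the values feasible at $j$ under $\nu$. Subtracting $\nu(A)$ is allowed because the coefficients sum to zero. Put $y_j(\nu)=\TV(\nu_j^{i\gets a},\nu_j)$. Then
\begin{align*}
|v_t-v_{t-1}|&\le\E_{X\sim P}\big[2y_{j_t}(\nu^X_{t-1})\,(3\nu^X_{t-1}(\partial A)+\zeta)\big]\\
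&\le4\,\E_{X\sim\mu}\big[y_{j_t}(\nu^X_{t-1})\,(3\cdot\mathbf 1_{\partial A}(X)+\zeta)\big].
\end{align*}
The first line uses~\eqref{eq:slack}. The second uses~\eqref{eq:q1} to replace $P$ by $\mu$, and then the tower property.

Now hold $X$ fixed and choose the order uniformly at random. Given $j_1,\dots,j_{t-1}$, the conditional $\nu^X_{t-1}$ is determined, and $j_t$ is uniform over $s-t+1$ nodes. By~\eqref{eq:q2}, the mean of $y_{j_t}(\nu^X_{t-1})$ is at most $1/(16H_s(s-t+1))$. These bounds sum to at most $1/16$, for every $X$. Therefore
\[ |v_s-v_0|\le\tfrac14\big(3\mu(\partial A)+\zeta\big). \]
Adding~\eqref{eq:local} gives $|P(A)-\mu(A)|\le3\mu(\partial A)+\zeta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quilt}]
By the triangle inequality, it suffices to show $W_\infty(P,\mu)\le15L$ for $P=\mu^{i\gets a}$. A database that agrees on $O$ with a member of a set $B$ lies in $B^L$. Hence~\eqref{eq:outside} gives
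\begin{equation}\label{eq:near}
\mu(B)\le2P(B^L)\quad\text{for all }B.
\end{equation}

Suppose $W_\infty(P,\mu)>15L$. By~\eqref{eq:strassen}, some set $A$ has $P(A)>\mu(A^{15L})$. Let $f(x)$ be the distance from $x$ to $A$, and put
\[ q_t=\mu\big(tL<f\le(t+1)L\big),\qquad q=q_1+\dots+q_{14}. \]
Fix $k\in\{2,4,\dots,14\}$. The boundary of $A^{kL}$ lies in $\{(k-1)L<f\le(k+1)L\}$, so Lemma~\ref{lem:boundary} gives
\[ P(A^{kL})-\mu(A^{kL})\le3(q_{k-1}+q_k). \]
In the other direction, the choice of $A$ and~\eqref{eq:near} with $B=\{L<f\le(k-1)L\}$ give
\begin{align*}
P(A^{kL})-\mu(A^{kL})&>P(0<f\le kL)+\mu(kL<f\le15L)\\
&\ge\tfrac12\sum_{t=1}^{k-2}q_t+\sum_{t=k}^{14}q_t\ \ge\ \tfrac12(q-q_{k-1}).
\end{align*}
Thus $q<7(q_{k-1}+q_k)$. Summing over the seven values of $k$ yields $7q<7q$, a contradiction.
\end{proof}

\subsection{From Average Spread to Quilts}

We now assume the hypotheses of Theorem~\ref{thm:main} and put $\ell=\lceil4C\rceil$. Let $S(i,r)$ be the set of nodes at graph distance exactly $r$ from $i$. Let $\Far(i,r)$ be the set of nodes at distance at least $r$, including those in other components. Define
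\[ I(r)=\max_{\mu,i,a}W_1\big(\mu^{i\gets a}_{\Far(i,r)},\ \mu_{\Far(i,r)}\big). \]
This is nonincreasing in $r$. Since $\mu$ is a mixture of the distributions $\mu^{i\gets b}$, we have $I(0)\le C$.

\begin{lemma}\label{lem:decay}
The laws of $X_{\Far(i,\ell)}$ under $\mu^{i\gets a}$ and $\mu$ are always within total variation distance $1/4$. Moreover, $I(k\ell)\le C2^{-k}$ for all integers $k\ge0$.
\end{lemma}

\begin{proof}
Couple $\mu^{i\gets a}$ and $\mu$ with expected distance at most $C$. One of the spheres $S(i,1),\dots,S(i,\ell)$, say $S$, has at most $C/\ell\le1/4$ disagreements in expectation. Let $\sigma,\sigma'$ be the coupled values on $S$, and write $\mu^\sigma=\mu(\cdot\mid X_S=\sigma)$. By the Markov property, for every $T\subseteq\Far(i,\ell)$,
\[ \mu^{i\gets a}_T=\E\,\mu^\sigma_T,\qquad\mu_T=\E\,\mu_T^{\sigma'}. \]
The first claim follows from $\Pr(\sigma\ne\sigma')\le1/4$.

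For the second, take $T=\Far(i,r+\ell)$, which lies in $\Far(j,r)$ for every $j\in S$. We can pass from $\mu^\sigma$ to $\mu^{\sigma'}$ by dropping the conditions at the disagreeing nodes one at a time, and then imposing the values of $\sigma'$ one at a time. All intermediate distributions are conditionals. Each of the $2d(\sigma,\sigma')$ steps moves the law of $X_T$ by at most $I(r)$ in $W_1$. By convexity of $W_1$, we obtain $I(r+\ell)\le I(r)/2$.
\end{proof}

This controls additive influences. Condition~\eqref{eq:q1} is multiplicative and must hold even for very unlikely values. The next lemma handles such a value by measuring influence both before and after it is revealed.

\begin{lemma}\label{lem:step}
Let $i,j$ be at distance greater than $\ell$, and let $T=S(j,\ell)$. For a conditional $\nu$ under which $a$ is feasible at $i$, put $e_j(\nu)=\TV(\nu^{i\gets a}_T,\nu_T)$. Suppose $e_j(\nu)\le1/8$ for all such $\nu$. Then for each such $\nu$ and each $c$ feasible at $j$, the value $a$ remains feasible at $i$ under $\nu'=\nu^{j\gets c}$, and
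\[ \left|\ln\frac{\nu'(X_i=a)}{\nu(X_i=a)}\right|\le5\big(e_j(\nu)+e_j(\nu')\big). \]
\end{lemma}

\begin{proof}
Let $\omega=\nu'(X_i=a)/\nu(X_i=a)$. On the support of $\nu_T$, define
\[ \lambda(z)=\frac{\nu(X_i=a\mid X_T=z)}{\nu(X_i=a)}. \]
This is the density of $\nu_T^{i\gets a}$ with respect to $\nu_T$, so $\E_\nu|\lambda-1|=2e$, where $e=e_j(\nu)$. Since $T$ separates $i$ from $j$, we have $\nu'(X_i=a\mid X_T=z)=\nu(X_i=a\mid X_T=z)$ on the support of $\nu'_T$. In particular $\omega=\E_{\nu'}\lambda$.

By Lemma~\ref{lem:decay}, the measure $\pi=\min(\nu_T,\nu'_T)$ has mass at least $3/4$. Hence $\omega\ge\sum_z\pi(z)\lambda(z)\ge3/4-2e>0$, which proves feasibility. The density of $(\nu')_T^{i\gets a}$ with respect to $\nu'_T$ is $\lambda/\omega$, so $\E_{\nu'}|\lambda-\omega|=2\omega e'$, where $e'=e_j(\nu')$. Summing $|\omega-1|\le|\lambda-1|+|\lambda-\omega|$ against $\pi$ gives $\frac34|\omega-1|\le2e+2\omega e'$. Consequently
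\[ \frac{1-3e}{1+3e'}\le\omega\le\frac{1+3e}{1-3e'}. \]
The claim follows because $\ln(1+3t)\le5t$ and $-\ln(1-3t)\le5t$ for $0\le t\le1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Recall that $p=\ell\log_2\Delta\ge4$. Put $k=\lceil4p\rceil$ and $r=(k+1)\ell$. For a node $i$, let $Q=S(i,r)$, let $N$ be the nodes closer to $i$, and let $R$ be the rest. Both $|N|$ and $s=|Q|$ are at most $\Delta^r\le2^{(4p+2)p}$. If $Q$ is empty there is nothing more to prove, so assume $s\ge1$.

Set $\eta=\Delta^\ell I(k\ell)$. Lemma~\ref{lem:decay} and $C\le p/4$ give $\eta\le(p/4)2^{-3p}$. Also $H_s\le1+(4p+2)p\le5p^2$. Therefore
\begin{equation}\label{eq:eta}
\eta H_s\le\tfrac54(p\,2^{-p})^3\le\tfrac1{16}.
\end{equation}
The sum in~\eqref{eq:q2} is at most $I(r)\le\eta$, so~\eqref{eq:q2} holds.

To prove~\eqref{eq:q1}, fix $\mu$ and $a$. The spheres $S(j,\ell)$ with $j\in Q$ all lie in $\Far(i,k\ell)$, and each node belongs to at most $\Delta^\ell$ of them. Under an optimal coupling on $\Far(i,k\ell)$, the distance $e_j(\nu)$ is at most the expected number of disagreements in $S(j,\ell)$. So for every conditional $\nu$ under which $a$ is feasible at $i$,
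\begin{equation}\label{eq:sume}
\sum_{j\in Q}e_j(\nu)\le\eta.
\end{equation}
In particular, Lemma~\ref{lem:step} applies to every $j\in Q$.

Fix $\sigma$ with $\mu_Q(\sigma)>0$, since~\eqref{eq:q1} is trivial for other $\sigma$. Order $Q$ uniformly at random as $j_1,\dots,j_s$, and let $\nu_t$ be $\mu$ conditioned to agree with $\sigma$ on $j_1,\dots,j_t$. By Lemma~\ref{lem:step} and induction, $a$ is feasible at $i$ under every $\nu_t$. By Bayes' rule and the same lemma,
\[ \left|\ln\frac{\mu_Q^{i\gets a}(\sigma)}{\mu_Q(\sigma)}\right|=\left|\ln\frac{\nu_s(X_i=a)}{\nu_0(X_i=a)}\right|\le5\sum_{t=1}^s\big(e_{j_t}(\nu_{t-1})+e_{j_t}(\nu_t)\big). \]
We average over the order, using~\eqref{eq:sume} twice. The set $\{j_1,\dots,j_{t-1}\}$ determines $\nu_{t-1}$, and given this set $j_t$ is uniform on the rest of $Q$. So $\E\,e_{j_t}(\nu_{t-1})\le\eta/(s-t+1)$. The set $\{j_1,\dots,j_t\}$ determines $\nu_t$, and given this set $j_t$ is uniform inside it. So $\E\,e_{j_t}(\nu_t)\le\eta/t$. The left side does not depend on the order, and by~\eqref{eq:eta} it is at most $10\eta H_s\le5/8<\ln2$.
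\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the complete $(\Delta-1)$-ary tree of depth $D$. The root equals $1$ with probability $t\in(0,1)$. Any other node equals $1$ with probability $t$ if its parent equals $1$, and equals $0$ otherwise. If the root is $0$, all records are $0$. If it is $1$, then with positive probability all records are $1$. So $K=n$, and $W(F)=n$ for the count.

Identify a database with its set of ones. The possible sets are those closed under taking parents, and such a set $B$ has probability $(1+o(1))t^{|B|}$ as $t\to0$. Every conditional has a unique smallest possible set, consisting of the nodes conditioned to be $1$ and their ancestors. It converges to the point mass on this set. For $\mu^{i\gets0}$ and $\mu^{i\gets1}$, the two smallest sets differ only on the path from $i$ to the root, which has at most $D+1$ nodes. There are finitely many conditioning events, so $C(\theta)\le D+2$ for small enough $t$.
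\end{proof}

\section{Ising Model Proofs}

\subsection{Weak Interactions}

\begin{lemma}\label{lem:weak}
If $\rho<1$, then $W_\infty(\mu_{J,h},\mu_{J,h'})\le\lceil4\|h-h'\|_1/(1-\rho)\rceil$.
\end{lemma}

\begin{proof}
Assume $b=\|h-h'\|_1>0$. Put $\psi(x)=(h'-h)^\top x$ and $\nu_s=\mu_{J,h+s(h'-h)}$ for $s\in[0,1]$. Then
\begin{equation}\label{eq:deriv}
\tfrac{d}{ds}\nu_s(x)=\nu_s(x)\big(\psi(x)-\E_{\nu_s}\psi\big).
\end{equation}
Let $x^j$ be $x$ with coordinate $j$ flipped. Define $\osc_jf=\max_x|f(x)-f(x^j)|$ and $[f]=\sum_j\osc_jf$, so that $[\psi]=2b$.

Fix $s$. Let $T_jf$ be the conditional expectation of $f$ under $\nu_s$ given all coordinates except $j$. Flipping a coordinate $l\ne j$ changes the conditional probability of $X_j=1$ by at most $\tanh|J_{jl}|$. Hence $\osc_lT_jf\le\osc_lf+\tanh|J_{jl}|\,\osc_jf$, while $\osc_jT_jf=0$. The average $T=\frac1n\sum_jT_j$ therefore satisfies $[Tf]\le(1-\frac{1-\rho}n)[f]$. It also preserves means. So the series $f_s=\frac1n\sum_{t\ge0}T^t(\psi-\E_{\nu_s}\psi)$ converges uniformly in $s$, and
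\[ \sum_j(f_s-T_jf_s)=\psi-\E_{\nu_s}\psi,\qquad[f_s]\le\frac{2b}{1-\rho}. \]
For $y=x^j$, define the flow
\[ \phi_s(x,y)=\frac{\nu_s(x)\nu_s(y)}{\nu_s(x)+\nu_s(y)}\,\max\{f_s(y)-f_s(x),0\}. \]
By~\eqref{eq:deriv}, $\frac d{ds}\nu_s(x)$ equals the flow into $x$ minus the flow out of $x$. The flow out of $x$ is at most $[f_s]\,\nu_s(x)$.

Divide $[0,1]$ into $k=\lceil4b/(1-\rho)\rceil$ equal intervals, and let $[s_0,s_1]$ be one of them. On this interval, \eqref{eq:deriv} gives $\nu_s\le e^{2b/k}\nu_{s_0}\le2\nu_{s_0}$. So the integrated flow $\phi=\int_{s_0}^{s_1}\phi_s\,ds$ sends at most $\nu_{s_0}(x)$ out of each $x$. Moving mass $\phi(x,y)$ from $x$ to $y$, and leaving the rest in place, is then a coupling of $\nu_{s_0}$ and $\nu_{s_1}$ with distance at most $1$. The triangle inequality completes the proof.
\end{proof}

\subsection{Removing the Interactions}

\begin{lemma}\label{lem:flow}
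With $\Lambda$ as in Theorem~\ref{thm:ising}, $W_\infty(\mu_{J,h},\mu_{J,h'})\le\lceil4\Lambda\|h-h'\|_1\rceil$.
\end{lemma}

\begin{proof}
The matrix $\Sigma=J+\alpha\,\mathrm{Id}$ is positive semidefinite by diagonal dominance, and its $\ell_1$ operator norm is at most $2\alpha$. Let $B=\Sigma^{1/2}$. Draw $X\sim\mu_{J,h}$ and an independent standard Gaussian vector $\xi$, and put $Z_u=uBX+\xi$ for $u\in[0,1]$. Since $x^\top\Sigma x=x^\top Jx+\alpha n$, Bayes' rule shows that the law of $X$ given $Z_u=z$ is $\mu_{(1-u^2)J,\,h+uBz}$.

Let $m_s(h)$ be the mean of $\mu_{sJ,h}$, and set
\[ V_u(z)=\E[BX\mid Z_u=z]=B\,m_{1-u^2}(h+uBz). \]
This vector field is smooth and bounded, with bounded derivative in $z$. Let $z_u$ solve $\dot z_u=V_u(z_u)$ with $z_0=\xi$.

We claim that $z_1$ has the same law as $Z_1$. Take a smooth bounded function $\varphi$ with bounded gradient. Let $\varphi_u(z)$ be the value of $\varphi$ at the time-$1$ position of the trajectory that is at $z$ at time $u$. Then $\varphi_u$ has bounded first derivatives and $\partial_u\varphi_u+V_u\cdot\nabla\varphi_u=0$. Conditioning on $Z_u$ gives
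\[ \tfrac d{du}\E\,\varphi_u(Z_u)=\E\big[\partial_u\varphi_u(Z_u)+BX\cdot\nabla\varphi_u(Z_u)\big]=0. \]
So $\E\varphi(Z_1)=\E\varphi_0(\xi)=\E\varphi(z_1)$, as claimed.

Writing $w_u=Bz_u$, we have expressed the model as a mixture of product distributions:
\[ \mu_{J,h}=\E_\xi\,\mu_{0,h+w_1},\qquad\dot w_u=\Sigma\,m_{1-u^2}(h+uw_u),\qquad w_0=B\xi. \]
Construct $w'_u$ from $h'$ using the same $\xi$. The Jacobian of $m_s$ is a covariance matrix, so its $\ell_1$ operator norm is at most $\chi(s)$. Hence
\[ \|w_u-w'_u\|_1\le\int_0^u2\alpha\chi(1-v^2)\big(\|h-h'\|_1+v\|w_v-w'_v\|_1\big)\,dv. \]
Since $\int_u^12\alpha\chi(1-v^2)\,v\,dv=\alpha\int_0^{1-u^2}\chi(s)\,ds$, Gr\"onwall's inequality gives
\[ \|(h+w_1)-(h'+w'_1)\|_1\le\Lambda\|h-h'\|_1\quad\text{for every }\xi. \]
By Lemma~\ref{lem:weak} with zero interactions, the two product distributions are within $\lceil4\Lambda\|h-h'\|_1\rceil$ in $W_\infty$. Condition~\eqref{eq:strassen} is preserved by averaging over $\xi$.
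\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Let $\mu$ be a conditional in which $X_i$ is not fixed. On the other free coordinates, $\mu^{i\gets+1}$ and $\mu^{i\gets-1}$ are Ising models with the same interactions, and their fields differ by at most $2\alpha$ in $\ell_1$. The bounds $\alpha$, $\rho$ and $\chi$ remain valid for this smaller model. Apply Lemma~\ref{lem:flow} or Lemma~\ref{lem:weak}, and add $1$ for coordinate $i$.
\end{proof}

\subsection{The Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For the lower bounds, take the complete $(\Delta-1)$-ary tree of depth $D$, with interaction $\beta$ and zero field. A node at depth $r$ has correlation $(\tanh\beta)^r$ with the root. Changing the root therefore changes the expected count by $\sum_{r=0}^D(1-g)^r$. This is a lower bound on both $W(F)$ and $K$. As $D\to\infty$, it tends to $1/g$ if $g>0$ and to infinity otherwise.

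Now let $g>0$. Then $\tanh\beta\le1/(\Delta-1)\le1/2$, so $\beta\le\frac43\tanh\beta$, and we may take $\alpha=\Delta\beta\le2$. If $(\Delta-1)g\ge2$, then $\rho\le\Delta\tanh\beta\le1-g+1/(\Delta-1)\le1-g/2$. The second bound of Theorem~\ref{thm:ising} gives $K^*\le1+\lceil32/g\rceil$.

For the general upper bound we need a valid $\chi$. Fix $s$, and put $\tau=\tanh(s\beta)$ and $g_s=1-(\Delta-1)\tau$. For the model with interactions $sJ$ restricted to a node set $U\ni i$, define
\[ \Gamma(U,i)=\sup_h\ \tfrac12\sum_{j\in U}\big|\E[X_j\mid X_i=1]-\E[X_j\mid X_i=-1]\big|. \]
This bounds $\sum_j|\Cov(X_i,X_j)|$, because $X_i$ has variance at most $1$. The two conditional models on $U\setminus\{i\}$ differ only in the fields at the neighbors of $i$. Change these fields one at a time. The change at a neighbor $l$ moves $\Pr(X_l=1)$ by at most $\tau$ and does not affect the law given $X_l$. Thus
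\[ \Gamma(U,i)\le1+\tau\sum_{l\in U:\,J_{il}\ne0}\Gamma(U\setminus\{i\},l). \]
By induction on $|U|$, we get $\Gamma(U,i)\le1/g_s$ whenever $i$ has at most $\Delta-1$ neighbors in $U$. In general $\Gamma(U,i)\le1+\Delta\tau/g_s=(1+\tau)/g_s$, and we take this as $\chi(s)$.

Let $\kappa=\Delta/(\Delta-2)\le3$. Substituting $t=\tanh(s'\beta)$ gives
\[ \alpha\int_0^s\chi(s')\,ds'=\int_0^\tau\frac{\Delta\,dt}{(1-t)(1-(\Delta-1)t)}=\kappa\ln\frac{1-\tau}{g_s}. \]
Hence $\Lambda\le1+8\int_0^1(g_{1-u^2})^{-\kappa-1}du$. The derivative of $\tanh$ on $[0,\beta]$ is at least $3/4$, and $\beta\ge\tanh\beta$, so
\[ g_{1-u^2}\ge g+\tfrac34(1-g)u^2\ge\tfrac12(g+u^2). \]
It follows that
\[ \Lambda\le1+128\int_0^\infty(g+u^2)^{-\kappa-1}\,du\le1+64\pi\,g^{-\kappa-1/2}. \]
Since $\kappa+\frac12=\frac32+\frac2{\Delta-2}$, Theorem~\ref{thm:ising} gives the stated bound.
\end{proof}

\end{document}
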